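\documentclass[pra,twocolumn,amsfonts,amsmath,amssymb]{revtex4-2}

\usepackage{braket}
\usepackage{amsthm}
\usepackage{hyperref}

\newcommand{\para}[1]{{\em #1}\/.---}
\newcommand{\Tr}{\mathrm{Tr}}
\newcommand{\Prob}{\mathrm{Prob}}
\newcommand{\ep}{\varepsilon}
\newcommand{\calS}{\mathcal{S}}
\newcommand{\HSK}{H_{\rm SK}}
\newcommand{\Hcl}{H_{\rm cl}}
\newcommand{\Zcl}{Z_{\rm cl}}
\newcommand{\fSK}{f_{\rm SK}}
\newcommand{\fREM}{f_{\rm REM}}
\newcommand{\fcl}{f_{\rm cl}}
\newcommand{\bc}{\beta_{\rm c}}

\newtheorem{thm}{Theorem}

\begin{document}

\title{Short proof of the free energy formula for the Sherrington-Kirkpatrick model in a transverse random energy field}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Shiraishi showed that the free energy of the Sherrington-Kirkpatrick model in a transverse random energy field is the maximum of the free energies of its two parts.
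We give a short proof of this almost sure formula for all positive temperatures and all field strengths.
The proof uses Jensen's inequality, the Cauchy-Schwarz inequality, and a union bound, and needs neither a cluster decomposition nor the Golden-Thompson inequality.
It also applies to classical Hamiltonians of $N$ spins with interactions of bounded order and a finite limiting free energy, provided that the sum of the squared couplings is $o(N^2)$.
Within this class, the last condition is necessary for the formula to hold at all field strengths.
\end{abstract}

\maketitle

\para{Introduction}
The Sherrington-Kirkpatrick (SK) model~\cite{SK75} and the random energy model (REM)~\cite{Der81} are two basic mean-field spin glasses, and the free energies of both are known rigorously~\cite{GT02, Tal06, Panbook, OP84, Bovbook}.
Explicit solutions become rare once a noncommuting term is added.
For the SK model in a uniform transverse field, replica symmetry breaking is known to persist~\cite{Les21}, but the free energy is given by an infinite-dimensional variational problem~\cite{MW24}.

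Two quantum models have a much simpler answer.
One is the REM in a uniform transverse field, whose free energy was predicted by Goldschmidt~\cite{Gol90} and derived rigorously by Manai and Warzel~\cite{MW20}.
The other, introduced and solved by Shiraishi~\cite{Shi24}, is the SK model along the $z$-axis plus the REM along the $x$-axis.
In both cases the free energy is the maximum of the free energies of the two terms.
For the second model, this formula is the basis of the transition between one-step and full replica symmetry breaking discussed in Ref.~\cite{Shi24}.

The proofs in Refs.~\cite{MW20, Shi24} share a percolation argument, which also underlies later extensions~\cite{MW22, KMW25}.
The states of very low REM energy are grouped into connected clusters.
The cluster sizes are bounded, either by confining each cluster to a large Hamming ball~\cite{MW20} or by enumerating trees~\cite{Shi24}.
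The off-diagonal terms attached to the clusters are then split into blocks, estimated in the Frobenius norm, and removed by the Golden-Thompson inequality.
Finally, traces over subspaces are compared with full traces.
The lower bound is obtained separately from the Gibbs variational principle.

In this Letter, we prove Shiraishi's formula without these steps.
We keep from Ref.~\cite{MW20} the splitting into low-energy states and the rest, and the union bound that counts low-energy states in a ball.
Two observations replace everything else.
First, connectivity is irrelevant: it suffices that each \emph{row} of the SK Hamiltonian meets few low-energy states, and then the Cauchy-Schwarz inequality gives the required norm bound in one step.
Second, after the Hilbert space is doubled, the upper bound on the partition function follows from the same elementary inequality as the lower bound.

The argument depends on the couplings only through their maximal order and the sum of their squares.
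This lets us determine which classical Hamiltonians with interactions of bounded order and a finite limiting free energy obey the maximum formula at all field strengths.
The answer corrects the hypothesis of the general theorem in Ref.~\cite{Shi24}.

\para{Model and free energy formula}
We consider $N$ spins with Pauli operators $S_i^z$, whose eigenvalues are $\pm1$.
For $\xi\in\{\pm\}^N$, let $\ket{\xi}$ be the corresponding product of the states $\ket{\pm}=(\ket{\uparrow}\pm\ket{\downarrow})/\sqrt2$.
The Hamiltonian is
\begin{equation}
H=\HSK^z+\Gamma R^x,\qquad \Gamma\geq0,
\label{Htot}
\end{equation}
where
\begin{equation}
\HSK^z=\frac{1}{\sqrt N}\sum_{i<j}J_{ij}S_i^zS_j^z,\quad
R^x=\sum_\xi E_\xi\ket{\xi}\bra{\xi}.
\end{equation}
The variables $J_{ij}$ and $E_\xi$ are independent centered Gaussians with variances $1$ and $N$, respectively.
With the sign convention of Ref.~\cite{Shi24}, the free energy density at inverse temperature $\beta>0$ is
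\begin{equation}
f_N(\beta,\Gamma)=\frac{1}{\beta N}\ln Z,\qquad Z=\Tr[e^{-\beta H}].
\end{equation}

We quote two classical results, which serve only to identify limits.
The free energy density of $\HSK^z$ alone converges almost surely to a finite constant $\fSK(\beta)$~\cite{GT02, Tal06, Panbook}.
That of $R^x$ alone converges almost surely to~\cite{Der81, OP84, Bovbook}
\begin{equation}
\fREM(\beta)=
\begin{cases}
\beta^{-1}\ln2+\beta/2 & (\beta\leq\bc),\\
\bc & (\beta\geq\bc),
\end{cases}
\label{REM}
\end{equation}
where $\bc=\sqrt{2\ln2}$.
Hence the free energy density of $\Gamma R^x$ converges to $\Gamma\fREM(\Gamma\beta)$, which we read as $\beta^{-1}\ln2$ at $\Gamma=0$.

\begin{thm}[Shiraishi~\cite{Shi24}]\label{t:main}
For the Hamiltonian \eqref{Htot}, every $\beta>0$, and every $\Gamma\geq0$, we have almost surely
\begin{equation}
\lim_{N\to\infty}f_N(\beta,\Gamma)=\max[\fSK(\beta),\Gamma\fREM(\Gamma\beta)].
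\label{main}
\end{equation}
\end{thm}

\para{Extension to general spin systems}
Fix $k\geq1$, and replace $\HSK^z$ in Eq.~\eqref{Htot} by
\begin{equation}
\Hcl^z=\sum_{1\leq|I|\leq k}a_I\prod_{i\in I}S_i^z ,
\label{genH}
\end{equation}
where $I$ runs over subsets of $\{1,\ldots,N\}$ and the real couplings $a_I$ may depend on $N$.
We measure their size by
\begin{equation}
\sigma_N=\Big(\sum_I a_I^2\Big)^{1/2},
\end{equation}
the standard deviation of the classical energy at infinite temperature.
The couplings may be random, in which case the hypotheses below are assumed to hold almost surely.

\begin{thm}\label{t:gen}
Fix $k$ and $\beta>0$, and suppose that the free energy density of $\Hcl^z$ converges to a finite constant $\fcl(\beta)$.
Let $H=\Hcl^z+\Gamma R^x$.

{\rm (i)} If $\sigma_N/N\to0$, then for every $\Gamma\geq0$, almost surely
\begin{equation}
\lim_{N\to\infty}f_N(\beta,\Gamma)=\max[\fcl(\beta),\Gamma\fREM(\Gamma\beta)].
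\label{gen-main}
\end{equation}

{\rm (ii)} Otherwise, for every $\Gamma\geq\max[\bc/\beta,\fcl(\beta)/\bc]$, almost surely $\limsup_N f_N(\beta,\Gamma)$ is strictly larger than the right-hand side of Eq.~\eqref{gen-main}.
\end{thm}

Part (i) covers, for example, lattice models with bounded finite-range couplings whose free energy converges, since these have $\sigma_N=O(\sqrt N)$.
A uniform field is the case $k=1$, and gives Goldschmidt's formula after the two axes are exchanged.
For $k=1$, the condition $\sigma_N=o(N)$ already appears as a sufficient condition in Ref.~\cite[Assumption~2.2]{MW22}.

Theorem~2 of Ref.~\cite{Shi24} asserts Eq.~\eqref{gen-main} under the condition that the couplings are bounded by a power of $\ln N$, in place of $\sigma_N=o(N)$.
That condition is not sufficient: the antiferromagnet $\sum_{i<j}S_i^zS_j^z$ satisfies it and falls under part (ii), as we check in the End Matter.
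By part (ii), every model of the form \eqref{genH} for which the asserted formula holds at all $\Gamma$ is covered by part (i).

\para{Proof of Theorem~\ref{t:main}: lower bound}
Write $A=\HSK^z$, which has the form \eqref{genH} with $k=2$, and set
\begin{equation}
\Zcl=\Tr[e^{-\beta A}],\qquad Z_R=\Tr[e^{-\beta\Gamma R^x}].
\end{equation}
Since $S_i^z$ exchanges $\ket{+}$ and $\ket{-}$, the matrix element $A_{\eta\xi}=\braket{\eta|A|\xi}$ is the coupling $a_I$ of the set $I$ on which $\eta$ and $\xi$ differ.
Thus, with $d$ the Hamming distance,
\begin{equation}
\begin{gathered}
A_{\eta\xi}=0\ \text{ unless }\ 1\leq d(\eta,\xi)\leq k,\\
\sum_\eta|A_{\eta\xi}|^2=\sigma_N^2\ \text{ for every }\xi .
\end{gathered}
\label{A}
\end{equation}

Our only trace inequality is that of Peierls~\cite{Pei38}.
For a Hermitian matrix $X$ and an orthonormal family $\{v_n\}$, not necessarily complete,
\begin{equation}
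\sum_n e^{-\beta\braket{v_n|X|v_n}}
\leq\sum_n\braket{v_n|e^{-\beta X}|v_n}
\leq\Tr[e^{-\beta X}].
\label{Peierls}
\end{equation}
The first step is Jensen's inequality in the eigenbasis of $X$, and the second holds because $e^{-\beta X}\geq0$.

In the $x$-basis, the diagonal elements of $H$ are $\Gamma E_\xi$.
In the $z$-basis, they are the eigenvalues of $A$ plus $\Gamma\bar E$, where $\bar E=2^{-N}\sum_\xi E_\xi$, because all overlaps between the two bases have squared modulus $2^{-N}$.
Applying Eq.~\eqref{Peierls} with $X=H$ in these two bases gives
\begin{equation}
Z\geq\max[e^{-\beta\Gamma\bar E}\Zcl,\,Z_R].
\label{lower}
\end{equation}
The centered variable $\bar E$ has variance $N2^{-N}$.
By Chebyshev's inequality and the Borel-Cantelli lemma, almost surely $|\bar E|\leq1$ for all large $N$.
Hence $\liminf_N f_N$ is at least the right-hand side of Eq.~\eqref{main}.

\para{Proof of Theorem~\ref{t:main}: upper bound}
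Fix an integer $K\geq1$ and put $\ep=2/\sqrt K$.
Let $P$ be the projection onto the span of the states $\ket{\xi}$ with $\xi$ in
\begin{equation}
\calS=\{\xi \mid E_\xi\leq-\ep N\},
\end{equation}
and let $Q=1-P$.

A Hamming ball of radius $k$ has at most $(N+1)^k$ points, and each lies in $\calS$ independently with probability at most $e^{-\ep^2N/2}=e^{-2N/K}$.
The probability that one of the $2^N$ balls contains $K$ points of $\calS$ is therefore at most
\begin{equation}
2^N(N+1)^{kK}e^{-2N}\leq(N+1)^{kK}e^{-N}.
\label{union}
\end{equation}
This is summable in $N$.
So almost surely, for all large $N$, every such ball contains fewer than $K$ points of $\calS$.

For such $N$, each row of the matrix $AP$ has fewer than $K$ nonzero entries, by Eq.~\eqref{A}.
The Cauchy-Schwarz inequality in each row gives, for any vector $\psi$,
\begin{align}
\|AP\psi\|^2&=\sum_\eta\Big|\sum_{\xi\in\calS}A_{\eta\xi}\psi_\xi\Big|^2\notag\\
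&\leq K\sum_{\eta,\xi}|A_{\eta\xi}|^2|\psi_\xi|^2=K\sigma_N^2\|\psi\|^2 .
\label{CS}
\end{align}
Hence $A-QAQ=AP+PAQ$ has norm at most $2\sigma_N\sqrt K$.
Also, $R^x-PR^xP=QR^xQ\geq-\ep N$.
Together these give the operator inequality
\begin{equation}
H\geq QAQ+\Gamma PR^xP-\delta,\quad
\delta=\Gamma\ep N+2\sigma_N\sqrt K .
\label{op}
\end{equation}

Now take an orthonormal eigenbasis $\{\psi_n\}$ of $H$, with eigenvalues $\lambda_n$.
On the direct sum of two copies of the Hilbert space, define
\begin{equation}
X=A\oplus\Gamma R^x,\qquad v_n=Q\psi_n\oplus P\psi_n .
\label{double}
\end{equation}
The vectors $v_n$ are orthonormal because $Q+P=1$, and Eq.~\eqref{op} gives $\lambda_n\geq\braket{v_n|X|v_n}-\delta$.
By Eq.~\eqref{Peierls},
\begin{equation}
Z=\sum_ne^{-\beta\lambda_n}\leq e^{\beta\delta}\,\Tr[e^{-\beta X}]=e^{\beta\delta}(\Zcl+Z_R).
\label{upper}
\end{equation}

It remains to see that $\sigma_N=o(N)$.
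The sum $N\sigma_N^2=\sum_{i<j}J_{ij}^2$ has mean at most $N^2/2$ and variance at most $N^2$, so $\Prob[\sigma_N^2>N]\leq4/N^2$.
Thus almost surely $\sigma_N\leq\sqrt N$ for all large $N$, and Eq.~\eqref{upper} yields
\begin{equation}
\limsup_{N\to\infty}f_N\leq\max[\fSK(\beta),\Gamma\fREM(\Gamma\beta)]+\frac{2\Gamma}{\sqrt K}.
\end{equation}
Letting $K\to\infty$ through the integers completes the proof. \hfill$\square$

\para{Proof of Theorem~\ref{t:gen}}
The operator $A=\Hcl^z$ is diagonal in the $z$-basis and satisfies Eq.~\eqref{A}, and we used nothing else to derive Eqs.~\eqref{lower} and \eqref{upper}.
The exceptional events for $\bar E$ and $\calS$ do not involve the couplings.
With $\sigma_N=o(N)$ now a hypothesis, the same limits prove part (i).
Part (ii) is a trial-state computation, given in the End Matter.

\para{Discussion}
The maximum formula has been reduced to the two finite-size bounds \eqref{lower} and \eqref{upper}.
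These also give a rate.
For the SK model we may take $K=\lceil\sqrt N\rceil$, since Eq.~\eqref{union} remains summable, and then $\delta\leq3(1+\Gamma)N^{3/4}$ whenever $\sigma_N\leq\sqrt N$.
Almost surely, for all large $N$ and simultaneously for all $\beta>0$ and $\Gamma\geq0$,
\begin{equation}
\Big|f_N-\frac{\ln\max[\Zcl,Z_R]}{\beta N}\Big|\leq\frac{3(1+\Gamma)}{N^{1/4}}+\frac{\ln2}{\beta N}.
\end{equation}
We do not claim that the exponent is optimal.
Much finer asymptotics are known for the REM in a uniform field~\cite{MW23}.

The individual tools are standard.
Equation~\eqref{CS} is the usual Schur-type bound for a matrix with sparse rows, and Eq.~\eqref{double} is the dilation behind Jensen's trace inequality (see Ref.~\cite{HP03}).
The lower bound \eqref{lower} is that of Refs.~\cite{MW20, Shi24}, and Jensen's inequality is used for a similar lower bound in Ref.~\cite{MW25}.
The simplification comes from feeding the count \eqref{union} directly into Eqs.~\eqref{CS} and \eqref{double}, so that no information on the shape of $\calS$ or on the signs of the couplings is needed.

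\section*{End Matter}

Nothing below is used in the proof of Theorem~\ref{t:main} or of Theorem~\ref{t:gen}(i).

\subsection*{Proof of Theorem~\ref{t:gen}(ii)}
For the stated values of $\Gamma$, Eq.~\eqref{REM} shows that the right-hand side of Eq.~\eqref{gen-main} equals $\Gamma\bc$.
By hypothesis, there is $c>0$ such that $\sigma_N\geq cN$ for infinitely many $N$.
We consider only these $N$, and write $A=\Hcl^z$ and $\sigma=\sigma_N$.

Let $\xi$ minimize $E_\xi$.
For every $b>0$ we have
\begin{equation}
e^{-bE_\xi}\leq\Tr[e^{-bR^x}]\leq2^Ne^{-bE_\xi}.
\end{equation}
Using Eq.~\eqref{REM} and letting $b\to\infty$ through the integers, we get $E_\xi/N\to-\bc$ almost surely.
The same holds for $-R^x$, so $\|R^x\|/N\to\bc$ almost surely.

We lower the energy of $\ket{\xi}$ by mixing it with $\ket{\phi}=A\ket{\xi}/\sigma$.
By Eq.~\eqref{A}, $\ket{\phi}$ is a unit vector orthogonal to $\ket{\xi}$, and $\braket{\phi|H|\xi}=\sigma$.
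The moment $\braket{\xi|A^m|\xi}$ is the uniform average of the $m$th power of the classical energy.
Bonami's lemma~\cite{Bon70} (see Ref.~\cite[Sec.~9.1]{ODbook}) states that a real polynomial $g$ of degree at most $k$ in independent uniform signs satisfies $\mathbb E[g^4]\leq9^k(\mathbb E[g^2])^2$.
With the Cauchy-Schwarz inequality, it gives
\begin{equation}
\braket{\phi|A|\phi}=\frac{\braket{\xi|A^3|\xi}}{\sigma^2}
\leq\frac{\braket{\xi|A^4|\xi}^{1/2}}{\sigma}\leq3^k\sigma .
\end{equation}
Therefore
\begin{equation}
\braket{\phi|(H-\Gamma E_\xi)|\phi}\leq D:=3^k\sigma+2\Gamma\|R^x\|.
\end{equation}

Set $\ket{\psi}=\ket{\xi}-s\ket{\phi}$ with $s=\sigma/D\leq1$.
Then $\|\psi\|^2\leq2$ and
\begin{equation}
\braket{\psi|(H-\Gamma E_\xi)|\psi}\leq-2s\sigma+s^2D=-\frac{\sigma^2}{D}.
\end{equation}
The lowest eigenvalue $\lambda_{\min}$ of $H$ is thus at most $\Gamma E_\xi-\sigma^2/(2D)$.
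Since $f_N\geq-\lambda_{\min}/N$ and $\sigma^2/D$ is increasing in $\sigma$, we conclude that almost surely
\begin{equation}
\limsup_{N\to\infty}f_N\geq\Gamma\bc+\frac{c^2}{2(3^kc+2\Gamma\bc)}>\Gamma\bc .
\end{equation}
This proves part (ii). \hfill$\square$

\subsection*{Bounded couplings are not sufficient}
Take
\begin{equation}
\Hcl^z=\sum_{i<j}S_i^zS_j^z=\frac{M^2-N}{2},\qquad M=\sum_iS_i^z .
\end{equation}
At least $2^N/(N+1)$ configurations have $|M|\leq1$, so
\begin{equation}
\frac{2^N}{N+1}e^{\beta(N-1)/2}\leq\Zcl\leq2^Ne^{\beta N/2}.
\end{equation}
Hence $\fcl(\beta)=\beta^{-1}\ln2+1/2$ exists for every $\beta>0$.
All nonzero couplings equal $1$, so the hypotheses of Theorem~2 of Ref.~\cite{Shi24} hold.
However, $\sigma_N^2=N(N-1)/2$, and Theorem~\ref{t:gen}(ii) shows that Eq.~\eqref{gen-main} fails for all sufficiently large $\Gamma$.

\end{document}
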